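# The Sharp Order of the Minimum Time for Controlling Neuron Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single stimulus can steer many oscillators with distinct frequencies. We determine, up to constant factors, how long it needs to do so. We consider $N$ uncoupled neurons from a smooth one-parameter family of phase models, with frequencies $\omega_1,\dots,\omega_N$ in a fixed band and a fixed bound on the input amplitude. If the phase response curve has a nonzero first harmonic, any phase configuration can be steered exactly to any other in time of order
$$U=\max_j\sum_{k\ne j}\log\Big(e+\frac1{|\omega_j-\omega_k|}\Big).$$
If trajectories with different frequencies do not cross, time of this order is needed even to pass from one simultaneous spike to another. The constants are independent of $N$ and of the frequencies. Both conditions hold for Theta and SNIPER neurons at every amplitude bound. Under both conditions, the minimum time for $N$ neurons is comparable to the largest row sum of the matrix of two-neuron minimum times. For independent frequencies with a bounded density, it is of order $N$ with high probability.

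## I. Introduction

Populations of oscillators are usually actuated through far fewer channels than they have members. An electrode, for example, delivers one waveform to all the neurons near it. A controller can then address individual cells only through the differences in their dynamics, and these differences shrink as the population grows. The usefulness of such control depends on how the duration of the stimulus grows with the number of cells.

Phase models [1] are the standard setting for this question. Minimum-power and minimum-time stimuli for one neuron are well understood [2], [3]. For heterogeneous ensembles, periodic inputs have been designed that achieve entrainment or phase patterns asymptotically [4], [5], and numerical methods are available for mean-field models [6]. For a fixed system of linear oscillators, there is an asymptotic theory of time-optimal control [7]. Li, Dasanayake and Ruths [8] used Lie brackets to establish controllability of finite Theta, SNIPER and Sinusoidal ensembles. They also characterized time-optimal spiking of two Theta neurons, proved that Theta trajectories do not cross, and asked how the control of two neurons relates to that of many. Their controllability argument uses recurrence on the $N$-torus and gives no estimate of the time. We know of no earlier matching upper and lower bounds that are uniform in $N$.

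In this paper, we answer their question for the minimum time. Under the first-harmonic and no-crossing assumptions of Section II, the least time $T_s$ between simultaneous spikes satisfies
$$T_s(\omega_1,\dots,\omega_N)\asymp\max_j\sum_{k\neq j}T_s(\omega_j,\omega_k),$$
and every other steering task can be completed in time of the same order. No separation or nonresonance condition is imposed on the distinct frequencies. A random population, whose smallest frequency gap is of order $N^{-2}$, can be controlled in time $O(N)$. This is much shorter than the beat period of its closest pair.

The closest mathematical precedents are in spectral theory. Theta neurons spike together at times $0$ and $T$ exactly when the numbers $\omega_j^2/4$ are Dirichlet eigenvalues of $-d^2/dt^2-u$ on $[0,T]$. Our lower bound is thus a nonlinear relative of the estimates derived from the Thouless formula [9], [10]. For nonlinear circle maps, Gorodetski and Kleptsyn [11] showed that each turn gained at parameter distance $\epsilon$ costs time of order $\log(1/\epsilon)$. That argument treats one scale at a time and can fall short of $U$ by a factor of order $\log N$.

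For the upper bound, we assign each frequency its own location along a quasiperiodic sequence. This idea comes from the constructions of Schrödinger operators with prescribed point spectrum by Craig [12] and Pöschel [13]. We replace their iteration for linear operators by an order argument valid for nonlinear phase models. We also use products of delay filters, as in input shaping [14], and the amplification of small corrections by instability, as in targeting [15].

In Section II, we describe the models and state the results. Section III proves the lower bound. In Section IV, we construct the controls, first for a narrow band and then for an arbitrary one. Two auxiliary lemmas are proved in the appendices.

## II. Control of Neuron Oscillators

### A. Phase Models

Fix $0<a<b$ and $M>0$. An input is *admissible* if it is measurable and $|u|\le M$. An ensemble is a set $\Omega=\{\omega_1<\dots<\omega_N\}\subset[a,b]$, $N\ge2$, with dynamics
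$$\dot\theta_j=F(\theta_j,\omega_j,u):=f(\theta_j,\omega_j)+Z(\theta_j,\omega_j)\,u(t).\tag{1}$$
Here $f>0$ and $Z$ are smooth and $2\pi$-periodic in $\theta$. The parameter $\omega$ is the natural frequency, that is, $\int_0^{2\pi}d\theta/f=2\pi/\omega$. Spikes occur at $\theta\in2\pi\mathbb Z$.

The coordinate $\phi=\omega\int_0^\theta d\theta'/f(\theta',\omega)$ fixes $2\pi\mathbb Z$ and transforms (1) into
$$\dot\phi_j=\omega_j+Q(\phi_j,\omega_j)\,u(t),\tag{2}$$
where $Q=\omega Z/f$ is the phase response curve (PRC). We use one assumption for each bound.

**(A1) First harmonic.** For all $\omega\in[a,b]$,
$$q(\omega):=\frac1{2\pi}\int_0^{2\pi}Q(\phi,\omega)e^{-i\phi}\,d\phi\ne0 .$$

**(A2) No crossing.** For every admissible input and every $t>0$, the solution $\theta(t,\omega)$ of (1) with $\theta(0)=0$ is strictly increasing in $\omega$.

Assumption (A2) can be checked from the formula $\partial_\omega\theta(t)=\int_0^t\exp\big(\int_s^tF_\theta\big)F_\omega\,ds$.

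*1) Common PRC:* If $f=\omega$ and $Z=Z(\theta)$, then $F_\omega=1$, so (A2) holds for every $M$. Assumption (A1) says that $Z$ has a nonzero first Fourier coefficient.

*2) Theta and SNIPER neurons:* The Theta model is $F=1+\cos\theta+(\omega^2/4+u)(1-\cos\theta)$. Here $F_\omega=\frac\omega2(1-\cos\theta)$ is nonnegative, and it is positive just after time $0$. Thus (A2) holds for every $M$; compare [8, Lemma 1]. In the coordinate $\phi$, this is the SNIPER model $Q=\frac2\omega(1-\cos\phi)$, so (A1) holds. All our results therefore apply to both models.

*3) Sinusoidal PRC:* For $f=\omega$ and $Z=\frac2\omega\sin\theta$, (A1) always holds, and (A2) holds if $M<a^2/2$.

### B. Minimum Time for Neuron Ensembles

Define the logarithmic potential of the ensemble by
$$U=U(\Omega)=\max_j\sum_{k\ne j}\log\Big(e+\frac1{|\omega_j-\omega_k|}\Big).\tag{3}$$
Note that $N\le 2U$. Throughout, $c$ and $C$ denote positive constants that depend only on $f,Z,a,b,M$. We write $X\asymp Y$ for $cY\le X\le CY$.

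**Theorem 1.** *Assume (A1). There is a constant $C$ such that, for every ensemble $\Omega$ and every $T\ge CU(\Omega)$, any configuration in $(\mathbb R/2\pi\mathbb Z)^N$ can be steered to any other in time $T$ by an admissible input. All phases can be kept strictly increasing during the transfer.*

**Theorem 2.** *Assume (A2). There is a constant $c>0$ with the following property. If an admissible input steers an ensemble $\Omega$ from $(0,\dots,0)$ to a point of $(2\pi\mathbb Z)^N$ in time $T>0$, then $T\ge cU(\Omega)$.*

Let $T_s(\Omega)$ be the infimum of the times in which $(0,\dots,0)$ can be steered to $(2\pi m_1,\dots,2\pi m_N)$ for some positive integers $m_j$. Let $T_c(\Omega)$ be the infimum of those $T$ for which every configuration on the torus can be steered to every other in time exactly $T$.

**Corollary 1.** *Under (A1) and (A2),*
$$T_s(\Omega)\asymp T_c(\Omega)\asymp U(\Omega)\asymp\max_j\sum_{k\ne j}T_s(\{\omega_j,\omega_k\}).$$

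*Proof.* The two theorems place both $T_s$ and $T_c$ between $cU$ and $CU$. Applied to pairs, they show that each term of (3) is comparable to $T_s(\{\omega_j,\omega_k\})$. □

**Corollary 2.** *Assume (A1) and (A2), and draw $N$ frequencies independently from a bounded density $g$ on $[a,b]$. With probability at least $1-Ne^{-N}$, both $T_s$ and $T_c$ lie in $[cN,C_gN]$, where $C_g$ may also depend on $g$.*

*Proof.* The number $\kappa=\sup_x\int(e+|x-\omega|^{-1})^{1/2}g(\omega)\,d\omega$ is finite. Label the frequencies in the order drawn, and let $U_j$ be the $j$th sum in (3). Conditioning on $\omega_j$ gives $\mathbb E\,e^{U_j/2}\le\kappa^N$. Hence $U_j>2N(1+\log\kappa)$ has probability at most $e^{-N}$. A union bound and $U\ge N/2$ finish the proof. □

For further examples, $N$ equally spaced frequencies spanning a width $\Delta$ have $U\asymp N\log(e+1/\Delta)$. The frequencies $a+(b-a)2^{-j}$, $j\le N$, have $U\asymp N^2$.

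**Remark 1.** In Theorem 1, (A1) cannot be weakened to the requirement that each PRC be nonconstant. Take $Q=(2-\omega)\sin2\phi+2(\omega-1)\sin\phi$ on the band $[1,2]$. For $\Omega=\{1,2\}$, every input preserves the relation $\phi_2=2\phi_1$.

## III. A Lower Bound on the Spiking Time

Whenever a neuron is overtaken by one of nearby frequency, the flow near its trajectory must first contract and then expand. The following lemma lets us add the costs of such events at different scales, even when they overlap in time.

We say that a function $\ell$ has a *peak of height $w$* on a closed interval if its maximum there exceeds both endpoint values by at least $w$.

**Lemma 1.** *Let $\ell:[0,T]\to\mathbb R$ be absolutely continuous, and let $\mathcal M$ be a finite set of positive integers. Suppose that, for each $m\in\mathcal M$, there are $m$ disjoint intervals on which $\ell$ has a peak of height $w_m$. Then $\sum_{m\in\mathcal M}w_m\le\int_0^T|\dot\ell|\,dt$.*

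*Proof.* Go through $\mathcal M$ in increasing order. For each $m$, choose one of its $m$ intervals whose leftmost maximum point $\tau_m$ differs from the points already chosen. This is possible because fewer than $m$ points have been chosen.

Let $\ell(\tau_m)-w_m<\lambda<\ell(\tau_m)$. The component of $\{\ell>\lambda\}$ containing $\tau_m$ lies inside the chosen interval, and $\tau_m$ is its leftmost maximum point. For a given $\lambda$, different $m$ therefore give different components. Their left endpoints are distinct solutions of $\ell=\lambda$. Banach's indicatrix formula now gives
$$\int_0^T|\dot\ell|\,dt=\int_{\mathbb R}\#\{t:\ell(t)=\lambda\}\,d\lambda\ \ge\ \sum_{m\in\mathcal M} \max(w_m,0).\qquad\square$$

*Proof of Theorem 2.* Let $K$ bound $|F|$, $|F_\theta|$, $|F_{\theta\theta}|$ and $|F_\omega|$ for $|u|\le M$. By (A2), the terminal phases are strictly increasing multiples of $2\pi$. Hence $2\pi(N-1)\le2KT$, and so $N\le CT$.

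Fix $j<N$. For $1\le m\le N-j$, set
$$\epsilon_m=\omega_{j+m}-\omega_j,\qquad d_m=\theta_{j+m}-\theta_j,\qquad \ell(t)=\int_0^tF_\theta(\theta_j,\omega_j,u)\,ds .$$
Then $d_m(0)=0$, $d_m(T)\ge2\pi m$ and $|\dot\ell|\le K$. Since $|\dot d_1|\le K(|d_1|+\epsilon_1)$, Gronwall's inequality gives
$$\log(1/\epsilon_1)\le KT.\tag{4}$$
By periodicity and Taylor's theorem, for every integer $i$ the function $y=d_m-2\pi i$ satisfies
$$|\dot y-\dot\ell\,y|\le K(y^2+\epsilon_m).\tag{5}$$

Let $\mathcal M$ be the set of $m\ge1$ with $2m\le N-j$ and $\epsilon_{2m}\le m/N$. Fix $m\in\mathcal M$ and put $r=\epsilon_{2m}^{1/3}<1$. The first passage times of $d_{2m}$ through $0,2\pi,\dots,4\pi m$ delimit $2m$ intervals. At least $m$ of them have length at most $T/m$.

On one such interval, let $y=d_{2m}-2\pi i$ run from $0$ to $2\pi$. Define four times in its interior:

- $t_2$ is the first time at which $y=r$, and $t_1$ is the last earlier time at which $y=r^2$;
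- $t_4$ is the first time at which $y=2\pi-r^2$, and $t_3$ is the last earlier time at which $y=2\pi-r$.

Then $t_1<t_2<t_3<t_4$. On $[t_1,t_2]$ we have $r^2\le y\le r$, so (5) gives $|\frac d{dt}\log y-\dot\ell|\le2Kr$. The same bound holds for $\log(2\pi-y)$ on $[t_3,t_4]$. Consequently, both $\ell(t_2)-\ell(t_1)$ and $\ell(t_3)-\ell(t_4)$ are at least
$$w_m=\frac13\log\frac1{\epsilon_{2m}}-2K\Big(\frac mN\Big)^{1/3}\frac Tm .$$
Thus $\ell$ has a peak of height $w_m$ on $m$ disjoint intervals. Lemma 1 and $\sum_{m\le N}m^{-2/3}\le3N^{1/3}$ yield
$$\sum_{m\in\mathcal M}\log(1/\epsilon_{2m})\le21KT .$$

For the remaining $m$ we have $\log^+(1/\epsilon_{2m})\le\log(N/m)$, and these terms sum to at most $N$. The odd indices are bounded using (4) and $\epsilon_{2m+1}\ge\epsilon_{2m}$. Altogether,
$$\sum_{k>j}\log^+\frac1{\omega_k-\omega_j}\le43KT+2N .$$
The same argument with $d_m=\theta_j-\theta_{j-m}$ bounds the sum over $k<j$. Since $\log(e+x)\le2+\log^+x$ and $N\le CT$, we obtain $U\le CT$. □

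## IV. Simultaneous Control of Neuron Ensembles

In this section we assume (A1) and work with (2). It suffices to prove Theorem 1 for a smaller amplitude bound, so we assume
$$M\|Q\|_\infty\le a/2,\qquad M\|\partial_\omega Q\|_\infty\le1 .$$
All phases then increase strictly in time. The flow map of any admissible input is increasing in the initial phase, nondecreasing in $\omega$, and commutes with translation by $2\pi$.

### A. A Locking Pulse

Let $\mathcal I=[-\frac\pi2,\frac\pi2]$ and $\mathcal J=[\frac\pi2,\frac{3\pi}2]$.

**Lemma 2.** *For each $\omega_0\in[a,b]$, there are an admissible input, called the pulse, and a compact interval $B$ that is a neighborhood of $\omega_0$ in $[a,b]$, with the following property. After subtraction of a fixed multiple of $2\pi$, the flow maps $P_\omega$ of the pulse, $\omega\in B$, satisfy*
$$\begin{aligned}P_\omega(\mathcal I)&\subset[-\tfrac\pi4,\tfrac\pi4],& P_\omega'&\le e^{-8}\ \text{ on }\mathcal I,\\ P_\omega^{-1}(\mathcal J)&\subset[\tfrac{3\pi}4,\tfrac{5\pi}4],& (P_\omega^{-1})'&\le e^{-8}\ \text{ on }\mathcal J.\end{aligned}\tag{6}$$

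*Proof.* See Appendix A. □

We now fix constants that do not depend on the ensemble. Let $\Lambda$ be the maximum of $|\log P'_\omega(\phi)|$ over $\omega\in B$ and $\phi\in\mathbb R$, and let $\delta=1/(100+6\Lambda)$. Choose $h_0\ge4$ such that
$$2\pi e^{4-7h/2}\le\frac{\pi}{2b}\,e^{-h}\qquad\text{for all }h\ge h_0.\tag{7}$$
Shrink $B$ so that its length is at most $e^{-h_0}$ and $\max B\le\frac43\min B$. We call the resulting interval a *narrow band*.

By compactness, finitely many narrow bands cover $[a,b]$. We fix such a cover, so that all constants attached to its members can be absorbed into $c$ and $C$.

### B. Control of a Narrow Band

**Proposition 1.** *Let $\nu_1<\dots<\nu_n$ be frequencies of $\Omega$ in one band $B$ of the cover. For any $y_j\in\mathcal I$ and $z_j\in\mathcal J$, there is an admissible input of duration at most $CU$ that steers the neuron of frequency $\nu_j$ from $y_j$ to $z_j$ modulo $2\pi$, for every $j$.*

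The input is a train of pulses interrupted by $n$ pauses. The $j$th pause carries neuron $j$ from the attracting arc $\mathcal I$ to the repelling arc $\mathcal J$. We choose the positions of the pauses first and their lengths second.

*1) Positions of the pauses:* For $k\neq j$, put $h_{jk}=\log(1/|\nu_j-\nu_k|)$. Then $h_{jk}\ge h_0$ and $\sum_{k\ne j}h_{jk}\le U$. With braces denoting the fractional part, let
$$L=\lceil16U/\delta\rceil,\qquad x_j=\big\lfloor L\{j\sqrt2\}\big\rfloor .$$

**Lemma 3.** *The integers $x_1,\dots,x_n$ are distinct, and for all $j$ and $d>0$,*
$$\sum_{k\ne j:\ |x_k-x_j|\le d}h_{jk}\le\delta d.\tag{8}$$

*Proof.* For $m\ge1$, the distance from $m\sqrt2$ to the nearest integer $p$ is $|2m^2-p^2|/(m\sqrt2+p)\ge1/(4m)$. Since $L\ge8n$, for $k\ne k'$ we get
$$|x_k-x_{k'}|\ge\frac L{4|k-k'|}-1\ge\frac L{8|k-k'|}.$$
The indices $k$ with $|x_k-x_j|\le d$, including $j$ itself, are therefore at mutual distance at least $g=\lceil L/(16d)\rceil$.

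To each such $k\ne j$, attach the block of $g$ consecutive indices that starts at $k$ and runs toward $j$. These blocks are disjoint and omit $j$. Since $h_{jk'}$ increases as $k'$ approaches $j$, the number $h_{jk}$ is at most the average over its block. The sum in (8) is thus at most $U/g\le16dU/L\le\delta d$. □

The input consists of consecutive *slots* numbered $-L,\dots,2L$. Slot $x_k$ is pause $k$, during which $u=0$ for a time
$$s_k\in\Big[\frac\pi{2\nu_k},\frac{3\pi}{2\nu_k}\Big].\tag{9}$$
It acts by $\phi\mapsto\phi+\omega s_k$, where $0\le\omega s_k\le2\pi$ for $\omega\in B$. Every other slot is a pulse and acts by $P_\omega$.

The half-integers from $t_-=-L-\frac12$ to $t_+=2L+\frac12$ are called *cuts*. For cuts $t\le t'$, let $\Phi_\omega^{t,t'}$ be the composition of the slot maps in the window $(t,t')$. Let $n_j(t,t')$ be the number of pauses $k<j$ in that window.

A cut $t$ is *$j$-good* if $|t-x_k|\ge h_{jk}$ for all $k\ne j$, and *$j$-bad* otherwise. By (8), $h_{jk}\le\delta|x_k-x_j|\le\delta L$, so $t_\pm$ are $j$-good. Moreover,
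$$\text{at most }6\delta d\text{ cuts within distance }d\text{ of }x_j\text{ are }j\text{-bad}.\tag{10}$$
Indeed, if pause $k$ makes such a cut bad, then $|x_k-x_j|\le d+\delta|x_k-x_j|$, so $|x_k-x_j|\le2d$. That pause makes at most $3h_{jk}$ cuts bad, and (8) gives (10).

In particular, the cuts $x_j\pm\frac12$ and $x_j\pm\frac32$ are $j$-good. Also, every slot other than $x_j$ that is adjacent to a $j$-good cut is a pulse.

*2) Lengths of the pauses:* Let $\operatorname{pr}_{\mathcal I}$ and $\operatorname{pr}_{\mathcal J}$ be the nearest-point projections of $\mathbb R$ onto $\mathcal I$ and $\mathcal J$. Given $s=(s_1,\dots,s_n)$, we define two projected orbits for each $j$.

The forward orbit starts from $y_j$ at $t_-$. It passes from each $j$-good cut $t$ to the next one $t'$ by
$$y\mapsto\operatorname{pr}_{\mathcal I}\big(\Phi^{t,t'}_{\nu_j}(y)-2\pi n_j(t,t')\big),$$
and it stops at $x_j-\frac12$ with a value $Y_j(s)$.

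The backward orbit starts from $z_j$ at $t_+$. It passes from each $j$-good cut $t'$ to the preceding one $t$ by
$$z\mapsto\operatorname{pr}_{\mathcal J}\big((\Phi^{t,t'}_{\nu_j})^{-1}(z+2\pi n_j(t,t'))\big),$$
and it stops at $x_j+\frac12$ with a value $X_j(s)$.

Both values are continuous in $s$. The last step of each orbit is a single pulse, so (6) gives $X_j-Y_j\in[\frac\pi2,\frac{3\pi}2]$. Hence $s\mapsto((X_j-Y_j)/\nu_j)_j$ maps the box (9) into itself. By Brouwer's theorem, we can fix $s$ such that
$$Y_j+\nu_js_j=X_j\qquad\text{for all }j.\tag{11}$$

*3) Removal of the projections:* We show that, for this $s$, the projections never change any value. Given a window $(t,t')$ and $\omega\in B$, assign to each pause $k$ in the window the tolerance
$$\eta_k=\exp\big(-\min(x_k-t,\ t'-x_k)\big).$$
Call the pause *low* if $\nu_k\le\omega-\eta_k$, and *high* if $\nu_k\ge\omega+\eta_k$.

**Lemma 4.** *For every window and every $\omega\in B$,*
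$$\Phi_\omega^{t,t'}(-\tfrac\pi2)\ge-\tfrac\pi2+2\pi\,\#\{\text{low pauses}\},\tag{12}$$
$$\Phi_\omega^{t,t'}(\tfrac\pi2)\le\tfrac\pi2+2\pi\,\#\{\text{pauses that are not high}\}.\tag{13}$$
*Consequently, if $t\le t'$ are $j$-good cuts on the same side of $x_j$, then*
$$\Phi^{t,t'}_{\nu_j}(\mathcal I)\subset\mathcal I+2\pi n_j(t,t'),\qquad \Phi^{t,t'}_{\nu_j}(\mathcal J)\supset\mathcal J+2\pi n_j(t,t').\tag{14}$$

*Proof.* First, (12) and (13) for a given window imply (14) for that window. Goodness gives $\eta_k\le|\nu_j-\nu_k|$, so at $\omega=\nu_j$ the pauses $k<j$ are low and the pauses $k>j$ are high. Both counts then equal $n_j(t,t')$, and (14) follows by monotonicity and periodicity.

We prove (12) and (13), for all $\omega\in B$, by induction on the number of pauses in the window. Every slot sends $-\frac\pi2$ to a point at least $-\frac\pi2$, so (12) holds if no pause is low. A pulse sends $\frac\pi2$ to a point at most $\frac\pi2$, and a pause adds at most $2\pi$, so (13) holds if no pause is high. This includes the base case.

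*Passage through one pause.* Let pause $j$ be low or high, and set $h=\log(1/|\omega-\nu_j|)$. Then
$$h_0\le h\le\min(x_j-t,\ t'-x_j).$$
On each side of $x_j$, at least $h/4>6\delta h$ cuts lie at distance between $h/2$ and $h$ from $x_j$. By (10), we can choose $j$-good cuts $t_1<x_j<t_2$ among them. They lie in $[t,t']$. Write $n'=n_j(t_1,x_j-\frac12)$ and $n''=n_j(x_j+\frac12,t_2)$. We claim that
$$\begin{aligned}\Phi_\omega^{t_1,t_2}(-\tfrac\pi2)&\ge-\tfrac\pi2+2\pi(n'+n''+1)&&\text{if }\omega>\nu_j,\\ \Phi_\omega^{t_1,t_2}(\tfrac\pi2)&\le\tfrac\pi2+2\pi(n'+n'')&&\text{if }\omega<\nu_j.\end{aligned}\tag{15}$$

Subwindows that omit $x_j$ have fewer pauses. By induction, (14) holds for all $j$-good cuts of $[t_1,t_2]$ on the same side of $x_j$. The projections are therefore inactive there, so the intervals
$$\mathcal I^*=\Phi_{\nu_j}^{t_1,\,x_j-1/2}(\mathcal I)-2\pi n',\qquad \mathcal J^*=\big(\Phi_{\nu_j}^{x_j+1/2,\,t_2}\big)^{-1}(\mathcal J+2\pi n'')$$
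contain $Y_j$ and $X_j$, respectively.

These intervals are short. Put $d=x_j-t_1\ge h/2$, and consider the $d-\frac12$ slots between $t_1$ and pause $j$. Each one with a $j$-good left cut is a pulse, and by (14) every orbit from $\mathcal I$ enters it in $\mathcal I+2\pi\mathbb Z$. By (6) and (10), the derivative of the composition on $\mathcal I$ is at most
$$\exp\big(-8(d-\tfrac12)+(8+\Lambda)\,6\delta d\big)\le e^{4-7d}.$$
The same estimate applies to the inverse maps on the other side of the pause. Thus $\mathcal I^*$ and $\mathcal J^*$ have length at most $\varepsilon=\pi e^{4-7h/2}$. On the other hand, (7) and (9) give $|\omega-\nu_j|\,s_j\ge2\varepsilon$.

Suppose $\omega>\nu_j$, and start from $-\frac\pi2$ at $t_1$. By monotonicity in $\omega$, the orbit enters pause $j$ at or above $Y_j-\varepsilon+2\pi n'$. By (11), it leaves at or above $X_j+\varepsilon+2\pi n'$, which is at least $\max\mathcal J^*+2\pi n'$. It therefore reaches $t_2$ at or above $\frac{3\pi}2+2\pi(n'+n'')$.

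Suppose $\omega<\nu_j$, and start from $\frac\pi2$. The orbit enters the pause at or below $Y_j+\varepsilon+2\pi n'$. It leaves at or below $X_j-\varepsilon+2\pi n'$, which is at most $\min\mathcal J^*+2\pi n'$. It therefore reaches $t_2$ at or below $\frac\pi2+2\pi(n'+n'')$. This proves (15).

*Proof of (12).* Let $j$ be the largest low index, and split the window at $t_1$ and $t_2$. The middle window contains at most $n'+n''+1$ of the original low pauses. Any low pause $k$ in an outer window has $k<j$. Since $t_1$ and $t_2$ are $j$-good,
$$e^{-|t_i-x_k|}\le\nu_j-\nu_k\le\omega-\nu_k,\qquad i=1,2,$$
so pause $k$ is still low relative to its outer window. Apply the induction hypothesis to the two outer windows and (15) to the middle one. Composing the three bounds gives (12).

*Proof of (13).* Let $j$ be the smallest high index, and split in the same way. A high pause $k$ in an outer window stays high there, because $e^{-|t_i-x_k|}\le\nu_k-\nu_j\le\nu_k-\omega$. The $n'+n''$ pauses $k<j$ in the middle window were not high. The induction hypothesis and (15) give (13). □

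*Proof of Proposition 1.* By (14), the projected orbits are true orbits modulo $2\pi$. Neuron $j$ thus travels from $y_j$ to $Y_j$, then to $X_j$ by (11), and finally to $z_j$. The input has $3L+1\le CU$ slots, each of duration at most $C$. □

### C. Control of the Full Ensemble

The input built for one narrow band also moves the neurons in the other bands. To remove this interaction, we fix the pulse trains once and steer only through small corrections that are exactly selective. Let $\tau_0=2\pi N/a$.

**Lemma 5.** *There is a number $\sigma_0\in[e^{-CU},1]$ with the following property. For all initial phases and all $\sigma\in[-\sigma_0,\sigma_0]^N$, some input with $|u|\le\min(M,e^{-U})$ achieves*
$$\phi_j(\tau_0)=\phi_j(0)+\omega_j\tau_0+\sigma_j,\qquad j=1,\dots,N.$$

*Proof.* See Appendix B. □

*Proof of Theorem 1.* Partition $\Omega$ into at most $C$ groups, each contained in one band of the cover. We first treat one group. For a neuron $j$ in it, write $P_j=P_{\omega_j}$. By (6), $P_j$ has fixed points $\alpha_j\in\mathcal I$ and $\beta_j\in\mathcal J$, and for every $m\ge0$,
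$$|P_j^m-\alpha_j|\le\pi e^{-8m}\ \text{ on }\mathcal I,\qquad |P_j^{-m}-\beta_j|\le\pi e^{-8m}\ \text{ on }\mathcal J.\tag{16}$$

*Step 1: connecting $\alpha_j$ to $\beta_j$.* Choose $\tau\in[\tau_0,\tau_0+2\pi/a]$ such that
$$\operatorname{dist}(\alpha_j+\omega_j\tau-\beta_j,\ 2\pi\mathbb Z)\ge1/N$$
for every $j$ in the group. This is possible because each $j$ excludes at most a fraction $2/(\pi N)$ of that interval. Let $m$ be the least integer with $\pi e^{-8m}<1/N$. By (16), the point $P_j^m(\alpha_j+\omega_j\tau)$ is not in $\mathcal J+2\pi\mathbb Z$, so it is congruent to some $y_j\in\mathcal I$.

Consider the input made of a *rest* ($u=0$) of length $\tau$, then $m$ pulses, then the input of Proposition 1 that steers each $y_j$ to $\beta_j$. Its duration is at most $CU$. Let $H_j$ be its flow map for neuron $j$, normalized by a multiple of $2\pi$ so that $H_j(\alpha_j)=\beta_j$. The variational equation gives $H_j'\ge\mu$ everywhere, where $\mu=e^{-CU}$.

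*Step 2: amplification.* Let $D$ be the least integer with $\pi e^{-8D}\le\mu\sigma_0/2$. Then $D\le CU$. A *stage* consists of $D$ pulses, the input of Step 1, and $D$ more pulses. If neuron $j$ receives an extra phase shift $\sigma$ during the rest, the stage acts on it, modulo $2\pi$, by
$$\Psi_{j,\sigma}(\phi)=P_j^D\Big(H_j\big(P_j^D(\phi)+\sigma\big)\Big).$$
For $\phi=-\frac\pi2$ and $\sigma=\sigma_0$, the argument of $H_j$ is at least $\alpha_j+\sigma_0/2$. Its image is then at least $\beta_j+\pi e^{-8D}\ge P_j^{-D}(\frac{3\pi}2)$. Together with the symmetric estimate, this gives
$$\Psi_{j,\sigma_0}(-\tfrac\pi2)\ge-\tfrac\pi2+2\pi,\qquad \Psi_{j,-\sigma_0}(\tfrac\pi2)\le\tfrac\pi2 .$$
Iterating three times, for every $\phi\in[-\frac\pi2,\frac{3\pi}2]$ we obtain
$$\Psi^3_{j,\sigma_0}(\phi)\ge\tfrac{11\pi}2,\qquad\Psi^3_{j,-\sigma_0}(\phi)\le\tfrac{5\pi}2 .$$
By continuity and periodicity, for every $\phi$ the map $\sigma\mapsto\Psi^3_{j,\sigma}(\phi)$ takes $[-\sigma_0,\sigma_0]$ onto the whole circle.

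*Step 3: all groups.* Apply three stages for the first group, then three for the second, and so on. The total duration $T_0$ is at most $CU$ and depends only on $\Omega$.

Fix $\sigma\in[-\sigma_0,\sigma_0]^N$. At the start of each rest, apply Lemma 5 to the current phases of all $N$ neurons. Give the shift $\sigma_j$ to each neuron $j$ of the group being treated, and the shift $0$ to every other neuron. The terminal phase of neuron $j$ is then
$$R_j^+\circ\Psi^3_{j,\sigma_j}\circ R_j^-\big(\phi_j(0)\big)\pmod{2\pi}.$$
Here $R_j^-$ and $R_j^+$ are the flow maps of the uncorrected stages of the earlier and later groups. They are circle homeomorphisms that do not depend on $\sigma$.

By Step 2, each $\sigma_j$ can be chosen separately to put neuron $j$ at its target. For $T>T_0$, first let the ensemble evolve freely for time $T-T_0$. □

**Remark 2.** The proof produces one waveform on $[0,T_0]$ that depends only on the model and the frequencies. Every transfer between configurations is achieved by a correction to it of amplitude at most $e^{-U}$. The construction is correspondingly sensitive to errors, and we make no claim of robustness to noise or to uncertainty in the frequencies.

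## V. Conclusion

We determined the order of the minimum time for controlling finitely many uncoupled phase oscillators with one bounded input. Under the first-harmonic and no-crossing assumptions, this order is the logarithmic potential of the frequencies. It can be read off from the two-neuron problems, it is linear in $N$ for random populations with a bounded frequency density, and it is the same for simultaneous spiking as for the hardest steering task.

The constants depend on the model, the band and the amplitude bound, and we have not optimized them. We leave open whether $T_s/N$ converges for random populations, and how much additional time is needed when the control must tolerate noise.

## Appendix A. Construction of the Locking Pulse

Let $p=2\pi/\omega_0$ and $u=\epsilon\cos(\omega_0t+\gamma)$, where $\gamma$ is chosen so that $q(\omega_0)e^{-i\gamma}=i|q(\omega_0)|$. At frequency $\omega_0$, the flow map over one period, minus $2\pi$, is
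$$\phi\mapsto\phi+\epsilon\int_0^pQ(\phi+\omega_0t,\omega_0)\cos(\omega_0t+\gamma)\,dt+O(\epsilon^2)=\phi-\epsilon p|q(\omega_0)|\sin\phi+O(\epsilon^2),$$
with the error measured in $C^1$. Up to this error, it is an Euler step for $\dot\phi=-\sin\phi$.

Fix $S>0$. Apply the discrete Gronwall inequality to the iterates and their derivatives. As $\epsilon\to0$, the iterate of order $\lfloor S/(\epsilon p|q(\omega_0)|)\rfloor$ converges in $C^1$ to the time-$S$ map of $\dot\phi=-\sin\phi$, which is given by
$$\tan(\phi/2)\mapsto e^{-S}\tan(\phi/2).$$
For large $S$, this map satisfies (6) with strict inequalities and with inclusions into the interiors. These conditions are open in $C^1$. They therefore hold at $\omega_0$ for a small fixed $\epsilon\le M$, and then, for the same input, at all nearby $\omega$. □

## Appendix B. Small Selective Phase Shifts

The function $\zeta_k(t)=Q(\phi_k(0)+\omega_kt,\omega_k)$ has period $p_k=2\pi/\omega_k$. Let $S_pv=v(\cdot-p)$ and $\mathcal K_j=\{k\ne j:\omega_k\ge\frac23\omega_j\}$. Define
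$$v_j=\prod_{k\in\mathcal K_j}(1-S_{p_k})\Big[\cos(\omega_jt+\gamma_j)\,\mathbf 1_{[0,p_j)}(t)\Big],\qquad G_{kj}=\int\zeta_kv_j\,dt .$$
Each $v_j$ is supported in $[0,\tau_0]$ and bounded by $2^N$. Hence $|G_{kj}|\le e^{CU}$. Moving the shifts onto $\zeta_k$ shows that $G_{kj}=0$ for $k\in\mathcal K_j$. It also shows that, for a suitable phase $\gamma_j$,
$$G_{jj}=p_j\,|q(\omega_j)|\prod_{k\in\mathcal K_j}\big|1-e^{2\pi i\omega_j/\omega_k}\big| .$$
For $k\in\mathcal K_j$, the ratio $\omega_j/\omega_k$ lies in $[a/b,3/2]$, whose only integer is $1$. Each factor is thus at least $c|\omega_j-\omega_k|$. By (A1) and (3), $G_{jj}\ge e^{-CU}$.

Write $G=\Gamma+E$, where $\Gamma$ is the diagonal part. An entry $E_{kj}$ can be nonzero only if $\omega_k<\frac23\omega_j$. Hence $(\Gamma^{-1}E)^r=0$ as soon as $(3/2)^r>b/a$. The Neumann series for $G^{-1}$ has a number of terms independent of $N$, and so $\|G^{-1}\|_\infty\le e^{CU}$. All these bounds are uniform in the initial phases.

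For $\xi\in\mathbb R^N$, let $u_\xi=\sum_j(G^{-1}\xi)_jv_j$. Then $\int\zeta_ku_\xi\,dt=\xi_k$. Under this input, each phase stays within $C\tau_0\|u_\xi\|_\infty$ of its free motion. The vector of phase shifts at time $\tau_0$ is therefore $\xi+R(\xi)$, where $R$ is continuous and $|R(\xi)|_\infty\le C\tau_0^2\|u_\xi\|_\infty^2$. Thus, for some $W=e^{CU}$,
$$\|u_\xi\|_\infty\le W|\xi|_\infty,\qquad|R(\xi)|_\infty\le W|\xi|_\infty^2 .$$

Set $\sigma_0=\min(M,e^{-U})/(4W)$. If $|\sigma|_\infty\le\sigma_0$, the map $\xi\mapsto\sigma-R(\xi)$ takes the cube $|\xi|_\infty\le2\sigma_0$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and $u_\xi$ is the required input. □
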